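# k-Clustering with Distance-Based Privacy When Every Point Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based privacy hides a short movement of one data point. We study Euclidean clustering when all points may move at once, subject to a bound on the $\ell_s$ norm of their displacements. We determine the optimal additive error, up to logarithmic factors, for every $s\in[1,\infty]$ and every objective from k-median to k-center, and attain it with a polynomial-time constant-factor approximation. In particular, k-means can have the privacy of adding Gaussian noise to all $n$ points at the cost of adding it to only $k$ of them. For $s\le2$, a single private summary serves all $k$ and all of these objectives. It locates every data point at a resolution that adapts to the surrounding density, and we show that this resolution is nearly optimal around every point of every high-dimensional dataset.

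## 1 Introduction

Differentially private clustering incurs an additive error that grows with the radius of the data domain. Epasto, Mirrokni, Narayanan and Zhong [9] observed that it often suffices to hide where a point lies within a distance $\rho$. Under this requirement, called $\rho$-dist-DP, they obtained constant-factor approximations for k-median and k-means whose additive error is governed by $\rho$ instead.

Their definition lets one point move while all others stay fixed. The two main motivations for distance-based privacy ask for more. People in a household or a vehicle move together, and such correlations undermine guarantees stated for one record [16]. Likewise, when privacy is used to resist adversarial inputs, the adversary can spread a perturbation over the whole input [17].

The two natural ways to handle simultaneous movements are both expensive. Group privacy multiplies the k-means error by $g^2$ when $g$ points move. Adding Gaussian noise to every point hides any perturbation of bounded total squared length, but its error is linear in $n$. This is the baseline that performs poorly in the experiments of [9].

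We therefore ask: can clustering be as private as perturbing the entire dataset, and still as accurate as if only one point had to be protected?

### 1.1 Our Results

The answer is yes. Call an algorithm $(\varepsilon,\delta,\rho,s)$-dist-DP if it hides every perturbation with $(\sum_i|x_i-x_i'|^s)^{1/s}\le\rho$. For each $s$ this implies the definition of [9]. The case $s=2$ is the guarantee of Gaussian perturbation, and $s=\infty$ lets every point move by $\rho$.

Let $\mathrm{cost}_p(X;C)$ be the $\ell_p$ norm of the distances from the points to the centers $C$, and let $\mathrm{OPT}_{k,p}(X)$ be its minimum over $k$ centers. Write $a_+=\max(a,0)$ and

$$q=\log\frac1\delta,\qquad L=\log\frac n\delta,\qquad D=\frac\rho\varepsilon\sqrt{\frac{q\,(d+L^3)\,L}{\log n}},\qquad E=k^{\frac1p+(\frac12-\frac1s)_+}\Big(\frac nk\Big)^{(\frac1p-\frac1s)_+}.$$

If $\delta\ge n^{-O(1)}$ and $d\ge\log^3n$, then $D=\Theta(\rho\sqrt{dq}/\varepsilon)$, the length of the Gaussian noise that protects one point.

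**Theorem 1.1.** *Let $p,s\in[1,\infty]$ and $k\le n$. There is a polynomial-time $(\varepsilon,\delta,\rho,s)$-dist-DP algorithm that, given any $n$ points $X$ in $\mathbb R^d$, outputs $k$ centers $C$ such that, with probability at least $1-n^{-4}$,*

$$\mathrm{cost}_p(X;C)\le O(1)\cdot\mathrm{OPT}_{k,p}(X)+O(\min\{p,s,\log n\})\cdot E\cdot D.$$

No bound on the domain is needed. Up to constants, the additive errors for the usual objectives are as follows.

| Objective | $s=1$ | $s=2$ | $s=\infty$ |
|---|---|---|---|
| k-median | $kD$ | $\sqrt{nk}\,D$ | $n\sqrt k\,D$ |
| k-means (sum of squares) | $kD^2$ | $kD^2$ | $nkD^2$ |
| k-center | $D$ | $D$ | $\sqrt k\,D\log n$ |

Protecting $g$ points thus multiplies the k-means error by $g$ rather than $g^2$. As a by-product, the error for one moving point is linear in $k$, as asked in [9]. The bounds are tight throughout.

**Theorem 1.2.** *Let $2\le k\le n$, $d\ge288$, $\delta\le\varepsilon^2/100$, and $D_0=\frac\rho\varepsilon\sqrt{d\min(d,q)}$. For every $(\varepsilon,\delta,\rho,s)$-dist-DP algorithm there is a dataset with $\mathrm{OPT}_{k,p}=0$ on which its cost is $\Omega(E\cdot D_0)$ with probability at least $1/10$.*

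The two theorems match up to a constant when $\delta\ge n^{-O(1)}$, $d\ge\log^3n$ and $\min\{p,s\}=O(1)$. Otherwise they match up to $\mathrm{poly}(L)$.

Theorem 1.1 comes from a guarantee for individual points. Let $r_m(x)$ be the radius of the smallest ball about $x$ containing $m$ data points.

**Theorem 1.3.** *Let $s\in[1,2]$. There is a polynomial-time $(\varepsilon,\delta,\rho,s)$-dist-DP algorithm that outputs a weighted set $Y$ with the following property, with probability at least $1-n^{-4}$. The data can be assigned fractionally to $Y$ so that every $x_i$ travels at most*

$$O(1)\cdot\min_{1\le m\le n}\Big(r_m(x_i)+\frac{D}{m^{1/s}}\Big),$$

*and every weight is within a factor 2 of the mass assigned to it.*

For $s=2$, this is the accuracy of an oracle that knows the true nearest neighbors of $x_i$ and averages the best number of their noisy copies. By contrast, $k$ atoms can be recovered from $n$ Gaussian-perturbed samples only at the minimax rate $n^{-1/(4k-2)}$ [13]. Proposition D.2 shows that the guarantee is nearly optimal around any point of any dataset, once $d\ge C\log n$.

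### 1.2 Other Related Work

**Distance-based Privacy:** Our definition is an instance of metric privacy [5], as are geo-indistinguishability [1] and PixelDP [17]. Simultaneous movements have been studied for nearest neighbors and convex hulls [18], and for linear queries under the earth mover's distance [14]. We know of no earlier treatment of clustering in this setting. On bounded domains, the exponential mechanism gives error $\tilde O(kd)\,n^{(1/p-1/s)_+}\rho/\varepsilon$ in exponential time.

**Private k-Clustering:** Under standard privacy on the unit ball, additive error $\tilde O(k\sqrt d)$ is achievable [20]. Random projection followed by a search over a net is standard there [11, 20]. Our greedy scan follows Mettu and Plaxton [19], whose algorithm was made private in [6]. The relation between local radii and clustering cost goes back to [19, 2].

Charging a user only until it is covered is due to Gupta et al. [12], and was developed for threshold tests in [15, 10]. Those analyses concern one changed record. We also use a soft version of the FriendlyCore filter [23], and the power soft-max studied in [8].

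## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon<1$ and $0<\delta\le1/10$. We write $|\cdot|$ for the Euclidean norm and $\mathrm{clip}(a)=\min(1,a_+)$. We assume exact real arithmetic and sampling.

### 2.1 Differential Privacy

Two distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$, and vice versa.

**Definition 2.1.** Let $\|X\|_s$ be the $\ell_s$ norm of $(|x_i|)_{i\le n}$. An algorithm is *$(\varepsilon,\delta,\rho,s)$-dist-DP* if its outputs on $X$ and $X'$ are $(\varepsilon,\delta)$-indistinguishable whenever $\|X-X'\|_s\le\rho$.

Our algorithms ignore the order of the points. They therefore protect any two empirical measures at $s$-Wasserstein distance at most $\rho n^{-1/s}$.

For a vector $f$, let $\mathrm{Gauss}_S(f)=f+\frac{2S\sqrt q}{\varepsilon}\mathcal N(0,I)$. If $|f-f'|\le S$, then $\mathrm{Gauss}_S(f)$ and $\mathrm{Gauss}_S(f')$ are $(\varepsilon,\delta)$-indistinguishable. Privacy parameters add under adaptive composition [7]. It suffices to prove $(O(\varepsilon),O(\delta))$ guarantees and then rescale.

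### 2.2 k-Clustering

The values $p=1,2,\infty$ give k-median, the square root of the k-means objective, and k-center. Given $\Delta>0$ and $t\ge1$, the *resolution* of $x_i$ is

$$\mathrm{res}_i=\min_{1\le m\le n}\max\{r_m(x_i),\ \Delta m^{-1/t}\}\in[\Delta/n,\Delta].$$

**Definition 2.2.** A *$(\Delta,t)$-summary* of $X$ is a list of points $c_j$ with weights $W_j\ge1/2$, for which there are $a_{ij}\ge0$ with $\sum_ja_{ij}=1$ such that:

1. $|x_i-c_j|\le10^4\,\mathrm{res}_i$ whenever $a_{ij}>0$;
2. $W_j$ is within a factor 2 of $\sum_ia_{ij}$.

## 3 Technical Overview and Roadmap

We describe the case $s=t=2$. A ball of radius $r$ containing $m$ points deserves a center when $r\sqrt m\ge\Delta$. Counts are unstable, because an arbitrarily small perturbation can carry many points across a boundary. We instead score a ball by the $\ell_2$ norm of the depths of its points. This score is 1-Lipschitz in the entire dataset, at every radius.

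After projecting to $O(\log n)$ dimensions, we scan balls from small to large. Each takes a noisy threshold test, unless it is close to a ball already accepted. Composition is too costly here: one point affects polynomially many tests, and every point may move.

The main step is to bound the *variance* of the privacy loss. A test with acceptance probability $g$, whose log-odds change by $\eta$, contributes about $g\eta^2$. Because the score is an $\ell_2$ norm, $\eta^2$ is bounded by a multiple of the total squared displacement inside the ball. The tests containing any fixed location have total acceptance probability $O(1)$, with an exponential tail, since the first acceptance blocks the rest. Averaging over points, weighted by their squared displacements, bounds the variance independently of the numbers of tests, scales and moving points.

The accepted balls are disjoint, so one application of the Gaussian mechanism releases all their means in $\mathbb R^d$. Memberships must be Lipschitz for this to work, and a soft filter preserves privacy when the projection fails. Finally, we release square roots of soft cluster sizes.

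For $s>2$, accepting $K$ balls costs an extra factor $K^{1/2-1/s}$. A Lipschitz linear program lets us choose $\Delta$ so that $K=O(k)$.

Sections 4 and 5 give the algorithm, and Appendices A–C analyze it. Appendix D proves the lower bounds.

## 4 Crude Approximation

The algorithm takes exponents $1\le s\le t<\infty$, an integer $K\ge1$, and a threshold

$$\Delta\ge C_0\,s\,\omega D,\qquad\text{where }\omega=K^{(1/2-1/s)_+}.\tag{1}$$

We fix a large constant $C_1$, and then take $C_0$ sufficiently large. Set

$$h=\lceil C_1\log n\rceil,\qquad\lambda=1+\sqrt{2L/h},\qquad\kappa=\frac{\varepsilon}{8q\omega\lambda\rho}.$$

**Algorithm Description:** Draw $\Pi\in\mathbb R^{h\times d}$ with independent $\mathcal N(0,1/h)$ entries, and let $z_i=\Pi x_i$. A *ball* is a pair $b=(y,r)$ with $r=\Delta2^{-a}$ for an integer $0\le a\le\lceil\log_2n\rceil$, and $y\in(r/\sqrt h)\mathbb Z^h$. Its score is

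$$\varphi_b=\big\|\big((4r-|z_i-y|)_+\big)_{i\le n}\big\|_t.$$

Call $b$ *active* if $\varphi_b>0$. Scan the active balls by increasing $r$, breaking ties lexicographically.

1. Skip $(y,r)$ if some accepted ball $(y',r')$ has $|y-y'|\le1000r$.
2. Otherwise *examine* it, and accept it with probability $g_b=1/(1+e^{-\kappa(\varphi_b-3\Delta/4)})$.
3. Abort as soon as $K$ balls have been accepted.

The output is the list of accepted balls $(y_j,r_j)$. We also abort if the list is empty. By construction,

$$|y_j-y_l|>1000\max(r_j,r_l)\qquad(j\ne l).\tag{2}$$

The *cores* $S_j=\{i:|z_i-y_j|\le4r_j\}$ are nonempty and disjoint, so the list has length at most $n$.

## 5 From Crude to Accurate

We now turn the accepted balls into weighted points of $\mathbb R^d$.

**Algorithm Description:** For each accepted ball $(y,r)=(y_j,r_j)$, compute

$$w_i=\mathrm{clip}\Big(5-\frac{|z_i-y|}r\Big),\qquad e_i=\Big\|\Big(w_l\,\mathrm{clip}\Big(\frac{|x_i-x_l|}r-20\Big)\Big)_{l\le n}\Big\|_s,\qquad u_i=w_i\Big(1-\frac{2e_i}{\|w\|_s}\Big)_+,$$

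with $u=0$ if $w=0$. Thus $w$ is a soft membership vector, and $u$ discards members that are far from too many others. Let

$$H_j=r\|u\|_s,\qquad\mu_j=\frac{\sum_iu_i^s\,x_i}{\|u\|_s^s},$$

with $\mu_j=0$ if $u=0$. Then proceed as follows.

1. **Test.** Abort unless every coordinate of $\mathrm{Gauss}_{9\lambda\omega\rho}\big((H_j)_j\big)$ is at least $\Delta/10$.
2. **Centers.** Define the $c_j$ by $(c_j/r_j)_j=\mathrm{Gauss}_{8000s\lambda\omega\rho/\Delta}\big((\mu_j/r_j)_j\big)$.
3. **Weights.** With $\beta=s+10\log_2n$, set
$$\psi_j(x)=r_j+|x-c_j|,\qquad\pi_j(x)=\frac{\psi_j(x)^{-\beta}}{\sum_l\psi_l(x)^{-\beta}},\qquad T_j=r_j\Big(\sum_i\pi_j(x_i)\Big)^{1/s}.$$
Let $\tilde T=\mathrm{Gauss}_{4\beta\omega\rho/s}(T)$. Output the $c_j$ with weights $W_j=((\tilde T_j)_+/r_j)^s$.

To cluster, we run a non-private approximation algorithm on this output. Appendix C specifies $t$, $K$ and $\Delta$.

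## 6 Limitations and Open Problems

The approximation constant and the exponent of the running time are large, and we have not implemented the algorithm. Logarithmic gaps remain in low dimension, for very small $\delta$, and when $p$ and $s$ are both large. It is open whether these additive errors can be combined with the best non-private approximation ratios, or with near-linear time.

## A Additional Preliminaries

### A.1 Random Projections

In every privacy proof we fix $X,X'$ with $\|X-X'\|_s\le\rho$ and write $v_i=x_i'-x_i$. Gaussian concentration gives $\Pr(|\Pi v|>(1+a)|v|)\le e^{-ha^2/2}$. Hence, except with probability $\delta$,

$$|\Pi v_i|\le\lambda|v_i|\quad\text{for all }i.\tag{3}$$

Since $\Pi$ is independent of the data, we may condition on a matrix satisfying (3), at the cost of an additional $\delta$.

For accuracy only, we use the Johnson–Lindenstrauss lemma. Except with probability $n^{-10}$,

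$$\tfrac12|x_i-x_l|\le|z_i-z_l|\le2|x_i-x_l|\quad\text{for all }i,l.\tag{4}$$

Since $\lambda\le3\sqrt{L/\log n}$, condition (1) implies

$$\Delta\ge\frac{C_0}{5}\,s\,\omega\lambda\,\frac{\rho\sqrt q}\varepsilon\,\big(\sqrt d+L^{3/2}\big).\tag{5}$$

We also use that $\|a\|_2\le\omega\|a\|_s$ for vectors with at most $K$ coordinates.

### A.2 Clustering

Chakrabarty and Swamy [4] give a polynomial-time $O(1)$-approximation for metric k-clustering under any monotone symmetric norm of the distance vector. The constant is absolute. Restricting centers to input points loses a further factor of at most 2.

**Lemma A.1.** *From a $(\Delta,t)$-summary of $X$ one can compute, for any $k$ and $p$ and in polynomial time, $k$ centers $C$ with*

$$\mathrm{cost}_p(X;C)=O\big(\mathrm{OPT}_{k,p}(X)+\Delta\,k^{1/p}(n/k)^{(1/p-1/t)_+}\big).$$

*Proof.* We take $p<\infty$; for $p=\infty$, replace sums by maxima. Consider an optimal cluster with $m$ points, center $c$, and median distance $a$ to $c$. At least $m/2$ of its points are within $a$ of $c$. Each of its points therefore satisfies

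$$\mathrm{res}_i\le|x_i-c|+a+2\Delta m^{-1/t}.$$

At least $m/2$ of its points are at distance at least $a$, so $ma^p\le2\sum|x_i-c|^p$, summed over the cluster. Summing over clusters, and using concavity when $p<t$,

$$\|\mathrm{res}\|_p\le3\,\mathrm{OPT}_{k,p}+2\Delta\Big(\sum m^{1-p/t}\Big)^{1/p}\le3\,\mathrm{OPT}_{k,p}+2\Delta k^{1/p}(n/k)^{(1/p-1/t)_+}.$$

Let $Y$ contain $\lceil W_j\rceil$ copies of each $c_j$. For any $C$, consider $(\sum_{i,j}a_{ij}\,\mathrm{dist}(c_j,C)^p)^{1/p}$. It is within a constant factor of $\mathrm{cost}_p(Y;C)$. By Minkowski's inequality, it also differs from $\mathrm{cost}_p(X;C)$ by at most $10^4\|\mathrm{res}\|_p$. Hence an $O(1)$-approximation for $Y$ has cost $O(\mathrm{OPT}_{k,p}+\|\mathrm{res}\|_p)$ on $X$. $\square$

## B Crude Approximation

**Theorem B.1.** *The scan of Section 4 runs in polynomial time. Given (3), its outputs on $X$ and $X'$ are $(\varepsilon,7\delta)$-indistinguishable. With probability at least $1-2n^{-10}$, property (4) holds, together with the following.*

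*(a) Every accepted ball has $r_j|S_j|^{1/t}\ge\Delta/8$. Data points in distinct cores $S_j,S_l$ are at distance at least $496\max(r_j,r_l)$.*

*(b) If fewer than $K$ balls are accepted, then for each $i$ there is a $j$ with $r_j\le2\,\mathrm{res}_i$ and $|z_i-y_j|\le2002\,\mathrm{res}_i$.*

**Runtime:** By a volume comparison, at most $2^{O(h)}$ points of $(r/\sqrt h)\mathbb Z^h$ lie within $4r$ of a given point. They can be listed coordinate by coordinate. So at most $M=n^{O(1)}$ balls are active. By (5),

$$Me^{-\kappa\Delta/4}\le\delta n^{-10}.\tag{6}$$

**Analysis of Privacy:** Modify the scan, on both inputs, to run over all balls that are active for $X$ or for $X'$. An inactive ball is accepted with probability at most $e^{-3\kappa\Delta/4}$. By (6), each output distribution changes by at most $\delta$ in total variation. It suffices to show that the modified scans are $(\varepsilon,3\delta)$-indistinguishable.

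All probabilities below refer to the modified scan on $X$. The earlier decisions determine which ball is examined next.

*Step 1: total acceptance probability.* For a fixed family $\mathcal F$ of balls, let $\Gamma(\mathcal F)$ be the sum of $g_b$ over the examined $b\in\mathcal F$. If at most $J$ members of $\mathcal F$ can be accepted, then

$$\mathbb E\,e^{\Gamma(\mathcal F)/2}\le2^J.\tag{7}$$

Indeed, let $\xi_b\in\{0,1\}$ indicate acceptance. Given the past, $\mathbb E\,2^{-\xi_b}=1-g_b/2\le e^{-g_b/2}$. So the running product of $e^{g_b/2}2^{-\xi_b}$ over examined members of $\mathcal F$ is a supermartingale, which gives (7).

*Step 2: the variance.* Let $\eta_b=\kappa(\varphi_b(X)-\varphi_b(X'))$ and $z_i'=\Pi x_i'$. Let $\mathcal F_i$ consist of the balls $(y,r)$ with $z_i$ or $z_i'$ within $4r$ of $y$. By the triangle inequality, $t\ge s$ and (3),

$$|\eta_b|^s\le(\kappa\lambda)^s\sum_{i:\,b\in\mathcal F_i}|v_i|^s\le(\kappa\lambda\rho)^s.\tag{8}$$

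By (2), at most one accepted ball is that close to $z_i$, and at most one is that close to $z_i'$. So (7) applies to $\mathcal F_i$ with $J=2$.

Put $\bar\Gamma=\sum_i(|v_i|/\rho)^s\,\Gamma(\mathcal F_i)$. The coefficients sum to at most 1, so Jensen's inequality gives $\mathbb Ee^{\bar\Gamma/2}\le4$. Thus $\bar\Gamma\le4q$ except with probability $\delta$. In that case (8) yields

$$\sum_{b\text{ examined}}g_b|\eta_b|^s\le4q(\kappa\lambda\rho)^s.$$

Applying (7) to all balls similarly gives $\sum_{b\text{ examined}}g_b\le4qK$, except with probability $\delta$.

Let $V=\sum_{b\text{ examined}}g_b\eta_b^2$. Use $|\eta_b|\le\kappa\lambda\rho$ if $s\le2$, and Hölder's inequality if $s>2$. Except with probability $2\delta$,

$$V\le4q(\omega\kappa\lambda\rho)^2=\frac{\varepsilon^2}{16q}.\tag{9}$$

*Step 3: the privacy loss.* Let $A_b(a)=\log(1+g_b(e^a-1))$, so that $A_b(a)\le g_b(a+a^2)$ for $|a|\le1$. The log-odds of accepting $b$ on $X'$ are smaller by $\eta_b$. Hence the log-likelihood ratio of this decision is

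$$\ell_b=\eta_b\xi_b+A_b(-\eta_b).$$

Take $\alpha=2q/\varepsilon\ge1$. Then $\alpha|\eta_b|\le1/4$, and given the past,

$$\log\mathbb Ee^{\alpha\ell_b}=A_b(\alpha\eta_b)+\alpha A_b(-\eta_b)\le(\alpha^2+\alpha)g_b\eta_b^2\le2\alpha^2g_b\eta_b^2.$$

The total loss $\ell=\sum_b\ell_b$ therefore satisfies $\mathbb E\exp(\alpha\ell-2\alpha^2V)\le1$. By Markov's inequality and (9), except with probability $3\delta$,

$$\ell\le2\alpha V+q/\alpha\le\varepsilon/4+\varepsilon/2<\varepsilon.$$

The same argument applies with $X$ and $X'$ exchanged.

**Analysis of Accuracy:** Assume (4). By (6), except with probability $n^{-10}$, every examined ball with $\varphi_b\ge\Delta$ is accepted and every one with $\varphi_b\le\Delta/2$ is rejected.

An accepted ball then has $\Delta/2\le\varphi_b\le4r_j|S_j|^{1/t}$. By (2), the projections of distinct cores are at least $992\max(r_j,r_l)$ apart. With (4), this proves (a).

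For (b), let $r$ be the smallest scanned radius with $r\ge\mathrm{res}_i$, so $r\le2\,\mathrm{res}_i$. There are $m$ points within $r$ of $x_i$, where $rm^{1/t}\ge\Delta$. Choose a grid point $y$ within $r$ of $z_i$. These $m$ points project to within $3r$ of $y$, so $\varphi_{(y,r)}\ge\Delta$. Either $(y,r)$ is accepted, or it is skipped because of an accepted ball with $r_j\le r$ and $|y-y_j|\le1000r$. Both cases give (b). $\square$

## C From Crude to Accurate

**Theorem C.1.** *Under (1), the algorithm of Sections 4 and 5 runs in polynomial time and is $(O(\varepsilon),O(\delta),\rho,s)$-dist-DP. With probability at least $1-5n^{-10}$, either it outputs a $(\Delta,t)$-summary, or the scan accepts $K$ balls satisfying Theorem B.1(a).*

The running time is immediate from Theorem B.1.

**Analysis of Privacy:** Fix $\Pi$ satisfying (3), and fix the output of the scan. Move the data along the segment $x_i+\tau v_i$, $\tau\in[0,1]$. Dots denote derivatives in $\tau$, and all derivative bounds hold for almost every $\tau$.

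*Memberships.* Fix an accepted ball $(y,r)=(y_j,r_j)$, and let

$$\nu_j=\Big(\sum_{i:\,w_i>0}|v_i|^s\Big)^{1/s}.$$

By (2), these index sets are disjoint at each time, so $\|(\nu_j)_j\|_2\le\omega\rho$.

A nonnegative function has derivative zero wherever it vanishes and is differentiable. Hence $\|\dot w\|_s\le\lambda\nu_j/r$, and the same bound holds for the derivative of $\|w\|_s$. Where $w\ne0$,

$$|\dot e_i|\le\|\dot w\|_s+\frac1r\big\|\big(w_l(|v_i|+|v_l|)\big)_l\big\|_s\le\frac{2\lambda\nu_j+|v_i|\,\|w\|_s}r.$$

Since $e_i\le\|w\|_s$, it follows that

$$|\dot u_i|\le|\dot w_i|+2w_i\Big(\frac{|v_i|}r+\frac{3\lambda\nu_j}{r\|w\|_s}\Big),\qquad\text{so}\qquad\|\dot u\|_s\le\frac{9\lambda\nu_j}r.\tag{10}$$

As $0\le u\le w$, the vector $u$ is also continuous where $w=0$. It is therefore Lipschitz on the whole segment.

*The test.* By (10), $|\dot H_j|\le9\lambda\nu_j$. Integrating gives $|H(X)-H(X')|\le9\lambda\omega\rho$, as required. Also, by (5), each $H_j$ varies by at most $9\lambda\rho\le\Delta/100$ along the segment.

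By (5), every noise coordinate in the test is at most $\Delta/100$ in absolute value, except with probability $\delta n^{-10}$. So if some $H_j(X)<\Delta/15$, both executions abort with probability at least $1-\delta$, and we are done. Otherwise $H_j\ge\Delta/20$ for all $j$ along the whole segment, which we now assume.

*The centers.* Suppose $u_i,u_{i'}>0$. Then $e_i+e_{i'}<\|w\|_s$. By the triangle inequality, some $l$ satisfies

$$\mathrm{clip}(|x_i-x_l|/r-20)+\mathrm{clip}(|x_{i'}-x_l|/r-20)<1.$$

Hence $|x_i-x_{i'}|\le42r$. In particular $|x_i-\mu_j|\le42r$ whenever $u_i>0$, whether or not (4) holds. Summing over such $i$,

$$\dot\mu_j=\frac{\sum_iu_i^sv_i+s\sum_iu_i^{s-1}\dot u_i\,(x_i-\mu_j)}{\|u\|_s^s}.$$

Hölder's inequality, $u_i\le1$ and (10) give

$$\frac{|\dot\mu_j|}{r_j}\le\frac{\nu_j+378s\lambda\nu_j}{H_j}\le\frac{8000s\lambda\nu_j}\Delta.$$

Thus $(\mu_j/r_j)_j$ changes by at most $8000s\lambda\omega\rho/\Delta$ in Euclidean norm, as required.

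*The weights.* Fix the centers. Put $\psi=\min_j\psi_j$ and $F(x)=(r_j\pi_j(x)^{1/s})_j$. When $x$ moves with velocity $v$, each $\log\pi_j$ changes at rate at most $2\beta|v|/\psi$. We have $r_j\le\psi_j$, $s\le\beta$ and $\pi_j\le(\psi/\psi_j)^\beta$. Therefore

$$\|\dot F\|_s\le\frac{2\beta|v|}s\Big(\sum_j\pi_j\Big(\frac{\psi_j}\psi\Big)^s\Big)^{1/s}\le\frac{2\beta|v|}s\Big(\sum_j\pi_j\Big(\frac{\psi_j}\psi\Big)^\beta\Big)^{1/\beta}\le\frac{2\beta|v|}s\,n^{1/\beta}\le\frac{4\beta|v|}s.$$

Since $T_j=\|(F_j(x_i))_i\|_s$, we obtain

$$\|T(X)-T(X')\|_s^s\le\sum_i\|F(x_i)-F(x_i')\|_s^s\le(4\beta\rho/s)^s.$$

So $|T(X)-T(X')|\le4\beta\omega\rho/s$. Composing the scan with the three Gaussian releases proves privacy.

**Analysis of Accuracy:** Assume the conclusions of Theorem B.1, with fewer than $K$ balls accepted. By (5) and Gaussian tail bounds, except with probability $3n^{-10}$, the following hold for all $j$:

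- the test noise is at most $\Delta/100$ in absolute value;
- $|c_j-\mu_j|\le r_j$;
- $|\tilde T_j-T_j|\le\Delta/(100s)$.

By (4), the points with $w_i>0$ in ball $j$ are within $20r_j$ of each other. Hence $u=w$. Since $w_i=1$ on the core,

$$H_j\ge r_j|S_j|^{1/s}\ge r_j|S_j|^{1/t}\ge\Delta/8,$$

and the test passes. Moreover, $|x_i-c_j|\le21r_j$ for all $i\in S_j$.

For $i\in S_j$ and $l\ne j$, Theorem B.1(a) now gives $\psi_l(x_i)\ge475r_j\ge2\psi_j(x_i)$. Thus $\pi_j(x_i)\ge1-n2^{-\beta}\ge0.99$. Writing $N_j=\sum_i\pi_j(x_i)$, we get $N_j\ge0.99|S_j|$ and $T_j\ge\Delta/9$. Consequently $W_j/N_j\in[0.9,1.1]$.

For an arbitrary $i$, take $j$ from Theorem B.1(b) and any $l\in S_j$. Then $|z_i-z_l|\le2010\,\mathrm{res}_i$, and so

$$\psi(x_i)\le r_j+|x_i-x_l|+21r_j\le4064\,\mathrm{res}_i.$$

Start with the assignment $\pi_j(x_i)$. Redirect all mass with $\psi_j(x_i)>2\psi(x_i)$ to a center attaining $\psi(x_i)$, and call the result $a_{ij}$. Every point now travels at most $8128\,\mathrm{res}_i$. The total redirected mass is at most $n^22^{-\beta}\le1/256$, whereas $N_j\ge0.99$. Both conditions of Definition 2.2 follow. $\square$

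**Proof of Theorem 1.3.** Apply Theorem C.1 with $t=s$, $K=n+1$ and $\Delta=C_0sD$. Here $\omega=1$, and the scan cannot accept $K$ balls. $\square$

**Proof of Theorem 1.1.** We first restrict the exponents.

- If $p>\max(2,\log n)$, lower it to that value. This changes all costs, and $E$, by at most a factor $e$.
- If then $s>s':=\max(p,2)$, replace $(s,\rho)$ by $(s',\rho n^{1/s'-1/s})$. By Hölder's inequality this strengthens the privacy requirement. The product $ED$ is unchanged.

We are left with $s\le2$ or $2<s\le p\le\log n$, and it suffices to obtain additive error $O(sED)$. For $s\le2$, apply Lemma A.1 to the summary from Theorem 1.3.

Suppose $2<s\le p$. We use a linear variant of the relaxation of Peng and Wei [21]. Let

$$\mathrm{LP}(X)=\min\Big(\sum_{i,l}a_{il}|x_i-x_l|^p\Big)^{1/p},$$

over doubly stochastic matrices $a$ and vectors $f$ with $a_{il}\le f_l$ and $\sum_lf_l\le k$. Its $p$-th power is the value of a linear program.

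For fixed $a$, the objective is a seminorm of $X$ bounded by $2\|X\|_p\le2\|X\|_s$. So $\mathrm{LP}$ has sensitivity $2\rho$. Setting $a_{il}=f_l=1/m$ within each optimal cluster of size $m$ shows that $\mathrm{LP}(X)\le2\,\mathrm{OPT}_{k,p}(X)$.

Release $\widetilde{\mathrm{LP}}=\mathrm{LP}(X)+\mathrm{Lap}(2\rho/\varepsilon)$. Then apply Theorem C.1 with

$$t=p,\qquad K=4k,\qquad\Delta=\Delta_0+\widetilde{\mathrm{LP}}_+/k^{1/p},\qquad\text{where }\Delta_0=C_0s(4k)^{1/2-1/s}D.$$

Privacy follows by composition. Except with probability $n^{-10}$, the Laplace noise is at most $\Delta_0$ in absolute value, and then

$$\mathrm{LP}(X)\le k^{1/p}\Delta\le2k^{1/p}\Delta_0+2\,\mathrm{OPT}_{k,p}(X).\tag{11}$$

We claim that at most $3k$ balls can satisfy Theorem B.1(a). Let $U_j$ index the data points within $100r_j$ of a point of the core $S_j$. These sets are disjoint. So in an optimal solution $(a,f)$, at most $2k$ of them have $\sum_{l\in U_j}f_l\ge1/2$.

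For any other $j$, each row $i\in S_j$ sends at least half its mass outside $U_j$. These rows contribute at least $|S_j|(100r_j)^p/2\ge\Delta^p$ to $\mathrm{LP}(X)^p$. By (11), there are at most $k$ such $j$, which proves the claim.

Since $K>3k$, the algorithm returns a $(\Delta,p)$-summary. Lemma A.1 and (11) give cost $O(\mathrm{OPT}_{k,p}+sED)$. The failure probability is at most $6n^{-10}\le n^{-4}$. $\square$

## D Lower Bounds for Dist-DP Clustering

We use a correlation test in the style of fingerprinting arguments [3, 22]. Identify $\mathbb C^J$ with $\mathbb R^{2J}$, with its real inner product.

**Lemma D.1.** *Let $1\le Q\le J/144$. There is an integer $P\ge4$ with $\alpha:=2\pi/P\le24\sqrt{Q/J}$ such that the following holds. Let $\theta\in\mathbb C^J$ have independent uniform $P$-th roots of unity as coordinates. Let $\hat\theta$ be an estimator with coordinates in the unit disc. Suppose its laws on inputs $\theta$ and $(\theta_le^{\mathrm i\alpha v_l})_l$ are $(Q,1/3)$-indistinguishable for all $\theta$ and all $v\in\{\pm1\}^J$. Then $\Pr(\langle\hat\theta,\theta\rangle\ge J/2)<2/3$.*

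*Proof.* Take the largest $P\ge4$ with $\sin(2\pi/P)\ge12\sqrt{Q/J}$. Maximality and $\sin a\ge2a/\pi$ on $[0,\pi/2]$ give the bound on $\alpha$.

Suppose the conclusion fails. Draw $v$ uniformly, let $\theta'_l=\theta_le^{\mathrm i\alpha v_l}$, and put

$$\Phi=\sum_lv_l\,\mathrm{Im}(\hat\theta_l\bar\theta_l).$$

If the estimator is run on $\theta$, Hoeffding's inequality gives

$$\Pr\big(\Phi\ge\tfrac J4\sin\alpha\big)\le e^{-J\sin^2\alpha/32}\le e^{-4.5Q}.$$

If it is run on $\theta'$, write

$$\Phi=\cos\alpha\sum_lv_l\,\mathrm{Im}(\hat\theta_l\bar\theta_l')+\sin\alpha\,\langle\hat\theta,\theta'\rangle.$$

The vector $\theta'$ is uniform and independent of $v$. By Chebyshev's inequality, the first term has absolute value at most $3\sqrt J\le\frac J4\sin\alpha$ with probability at least $8/9$. Hence $\Phi\ge\frac J4\sin\alpha$ with probability at least $5/9$. Indistinguishability would give $5/9\le e^{-3.5Q}+1/3$, which is false. $\square$

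From now on let $d'=\lfloor d/2\rfloor$ and $Q=\min(q/2,d'/144)\ge1$. Splitting a segment into $\lfloor Q/\varepsilon\rfloor$ steps shows that

$$\|X-X'\|_s\le\frac{Q\rho}{2\varepsilon}\quad\Longrightarrow\quad\text{the outputs are }(Q,1/3)\text{-indistinguishable}.\tag{12}$$

Here we used $\delta e^Q/\varepsilon\le\sqrt\delta/\varepsilon\le1/10$.

**Proof of Theorem 1.2.** Let $k'=k-1$. Let $m=1$ if $p\ge s$, and $m=\lfloor n/k\rfloor$ otherwise. Set

$$R=\frac{\rho\sqrt Q}{48\varepsilon}\,m^{-1/s}\,k'^{(1/2-1/s)_+},\qquad B=\frac{R\sqrt{d'}}{10}(k'm)^{1/p}=\Omega(ED_0).$$

Take $P$ from Lemma D.1, with $J=d'$ if $s\le2$ and $J=k'd'$ otherwise. Fix sites $o_0,\dots,o_{k'}$ at mutual distances above $10(B+R\sqrt{d'})$.

For $1\le j\le k'$, put $m$ points at $o_j+R\theta^j$, where the $\theta^j\in\mathbb C^{d'}$ are independent uniform vectors of $P$-th roots of unity. Put the remaining points, of which there is at least one, at $o_0$. The optimum is zero.

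Suppose the algorithm has cost at most $B$ with probability at least $0.9$ on every such dataset. On this event, each of the $k$ occupied locations has its own center, which is the center nearest to its site. Take the center nearest to $o_j$, subtract $o_j$, divide by $R$, and project onto the product of $d'$ unit discs. Call the result $\hat\theta^j$.

By the power mean inequality, the average of $|\hat\theta^j-\theta^j|$ is at most $\sqrt{d'}/10$. So the numbers $A_j=\langle\hat\theta^j,\theta^j\rangle/d'$, which are at most 1, have average at least $0.9$.

*Case $s>2$.* Rotating all $J$ coordinates by $\pm\alpha$ moves the dataset by at most $(k'm)^{1/s}R\alpha\sqrt{d'}\le Q\rho/(2\varepsilon)$. By (12), the concatenation of the $\hat\theta^j$ contradicts Lemma D.1.

*Case $s\le2$.* On the event above, at least four fifths of the $A_j$ are at least $1/2$. So some fixed $j$ has $\Pr(A_j\ge1/2)\ge0.72$. Rotating the coordinates of $\theta^j$ alone moves the dataset by at most $m^{1/s}R\alpha\sqrt{d'}\le Q\rho/(2\varepsilon)$. Treating the other blocks as internal randomness, $\hat\theta^j$ contradicts Lemma D.1. $\square$

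The same test gives a lower bound inside any given dataset.

**Proposition D.2.** *Let $\delta\le\varepsilon^2/100$ and $d\ge C\log n$ for a large constant $C$. Fix any dataset $X$, any $x\in\mathbb R^d$, and any $m\ge1$ of the data points. There is a radius $r=\Theta(D_0m^{-1/s})$ with the following property.*

*For every $(\varepsilon,\delta,\rho,s)$-dist-DP algorithm that outputs a finite set $Y$, there is an $x'$ at distance $r$ from $x$ such that the algorithm fails with probability at least $1/4$ on the dataset $X'$ obtained by moving the $m$ points to $x'$. Failure means that $\mathrm{dist}(x',Y)>r/10$, or that some $y\in Y$ within $2r$ of $x$ has $\mathrm{dist}(y,X')>r/10$.*

*Proof.* Take $J=d'$, $R=\rho\sqrt Q\,m^{-1/s}/(48\varepsilon)$, $r=R\sqrt{d'}$ and $x'=x+R\theta$, with $\theta$ as in Lemma D.1.

For a fixed $a$, the inequality $|R\theta-a|\le r/4$ forces $|a|\le5r/4$ and $\langle R\theta,a\rangle\ge3r^2/4$. By Hoeffding's inequality, this has probability at most $e^{-d'/8}$. So with probability at least $11/12$, the point $x'$ is farther than $r/4$ from all unmoved points.

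Suppose this happens and the algorithm does not fail. Then some $y\in Y$ within $2r$ of $x$ is farther than $r/10$ from all unmoved points, and every such $y$ is within $r/10$ of $x'$. Projecting $(y-x)/R$ onto the product of unit discs gives an estimator with $\langle\hat\theta,\theta\rangle\ge0.9J$.

If the failure probability were below $1/4$ for every $\theta$, this estimator would succeed with probability at least $2/3$. By (12), that contradicts Lemma D.1. $\square$

To compare with Theorem 1.3, take $x=x_i$ and choose $m=\lceil(\Delta/\mathrm{res}_i)^s\rceil$ points within $\mathrm{res}_i$ of $x_i$. Then $r=\Theta(\mathrm{res}_i\cdot D_0/D)$. This is $\Theta(\mathrm{res}_i)$ when $\delta\ge n^{-O(1)}$ and $d\ge\log^3n$.
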